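# An Inverse Theorem for Predictive Coding under Two-Point Accessibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder-free world models are trained to make a code informative and to make its next value predictable from its current value and the action. Existing guarantees for this recipe need the code to keep nearly all predictive information, or need a prescribed family of latent distributions. We ask what an arbitrary code of limited capacity must contain.

We study real-analytic invertible control systems on a torus, with additive Gaussian noise of level at most one (possibly zero) and a stationary density bounded above and below. We assume a rank condition, *two-point accessibility*, which holds for the frictionless pendulum and is generic when every subsystem has dimension at least two. We prove an inverse theorem over all finite-rate stochastic encoders. A code with consistency loss $R$ is within $O(R+1)$ bits of a grid quantization of the true state, and this grid resolves each subsystem at least as finely as the subsystems it drives. The converse also holds. The constants do not depend on the capacity, the noise level, or the observation and latent spaces. For systems consisting of a single subsystem, with small noise and a weak quadratic capacity penalty, we deduce that every near-maximizer of the population objective supports near-optimal open-loop planning. The inverse theorem fails for uncontrolled systems and for linear ones.

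## 1. Introduction

A common way to control a system from images is to encode each image, fit a dynamics model to the codes, and plan with that model (Watter et al., 2015; Levine et al., 2020). Shu et al. (2020) proposed to train the encoder without a decoder. Their method, PC3, rewards the mutual information between the next code and the current code and action. It also penalizes inconsistency and curvature of the latent dynamics. Their justification is that the loss in predicting observations is at most the amount of predictive information that the encoder discards.

That argument is silent when capacity is limited. A code of $B$ bits for a deterministic system with continuous state discards an infinite amount of predictive information. Nothing in the objective says which $B$ bits to keep. They could be the leading digits of the state, its later digits, or a label with no geometric meaning that happens to predict itself. Since mutual information ignores geometry, the success of such methods is often attributed to the network architecture (Tschannen et al., 2020).

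We show that nonlinear control removes this freedom. All results concern population quantities, for the analytic systems on a torus described in Section 2. Our contributions are the following.

1. Under two-point accessibility, we classify all approximately consistent codes. Up to multiplicative and additive constants, the one-step consistency loss equals the information distance to an explicit family of quantizers of the state (Theorem 1). No regularity is assumed of the encoder or of the latent model.
2. Under the same condition, we show that a code that confuses distant states can be made more consistent by adding a bounded number of bits (Theorem 2).
3. For a single subsystem, small noise and a weak capacity penalty, we derive a planning guarantee from the value of the objective alone (Theorem 3).
4. We show that the condition is generic for subsystems of dimension at least two, and we verify it for the pendulum. We also show that Theorem 1 fails without actions and fails for linear dynamics (Section 5).

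## 2. Background

**System.** The state lies in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and evolves by
$$S_{t+1}=f(S_t,U_t)+W_t .$$
The training actions $U_t$ are uniform on $\mathcal U=[0,1]^m$. The noise is $W_t\sim\mathcal N(0,\sigma^2I)$ with $0\le\sigma\le1$. All these inputs are independent.

The state is divided into subsystems $s^a\in\mathbb T^{d_a}$, $a=1,\dots,n$, which we call *modules*. They carry a partial order $\preceq$, and the component $f^b(s,u)$ depends only on $u$ and on the $s^a$ with $a\preceq b$. Taking $n=1$ imposes no structure.

The observation $X_t$ is drawn from $S_t$ through a fixed channel with fresh randomness, and $S_t$ is a function of $X_t$. Observations may therefore contain arbitrary nuisance that is resampled in each frame.

**Assumption 1.** The map $f$ is real-analytic on a neighborhood of $\mathbb T^d\times\mathcal U$, and each $f(\cdot,u)$ is a diffeomorphism. The data are stationary, and the law $\mu$ of $S_t$ has density between $1/\Lambda$ and $\Lambda$.

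If the maps preserve volume, the uniform law is stationary for every $\sigma$. Throughout, $C$ denotes a constant that depends only on $f$, its modules and $\Lambda$. It may change from line to line. Logarithms are in base two.

**Codes.** An encoder $E$ is any Markov kernel from observations to a standard Borel space. We write $(X,U,X')$ for a transition, and $Z,Z'$ for the codes of $X,X'$, drawn with independent randomness. The *rate* and the *consistency loss* are
$$B=I(Z;X),\qquad R=\min_F\ \mathbb E\,D_{\rm KL}\big(E(\cdot\mid X')\,\|\,F(\cdot\mid Z,U)\big)=I(Z';X'\mid Z,U).$$
We always assume $B<\infty$. The minimizing $F$ is the conditional law of $Z'$ given $(Z,U)$. By stationarity and the chain rule, the predictive information is
$$I(Z';Z,U)=B-R. \tag{1}$$

Predictive information and consistency are the first two terms of PC3. Our setting differs from its implementation in three ways. We use exact mutual information in place of a contrastive bound. We apply the same finite-rate channel to both frames, whereas PC3 adds noise only to the next code. We use no curvature penalty. Any trained latent model has loss at least $R$, so an upper bound in terms of $R$ also holds in terms of that model's loss.

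## 3. The Structure of Consistent Codes

We first describe a family of codes that are plainly consistent. We then give a condition under which there are essentially no others.

### 3.1 Distance to a Quantizer

For $\ell\in\mathbb Z_{\ge0}^n$, let $Q_\ell$ consist of the first $\ell_a$ binary digits of each coordinate of $S^a$, for every $a$. For vectors indexed by modules we write $|\ell|=\sum_a d_a|\ell_a|$, so $Q_\ell$ has $|\ell|$ bits.

**Definition 1.** A vector $\ell$ is *monotone* if $a\preceq b$ implies $\ell_a\ge\ell_b$. It is *admissible* if, in addition, $2^{-\ell_a}\ge\sigma$ for all $a$. We set
$$\Delta(E,\ell)=H(Q_\ell\mid Z)+I(Z;X\mid Q_\ell),\qquad \Delta(E)=\min_{\ell\text{ admissible}}\Delta(E,\ell).$$

The first term counts the digits of $Q_\ell$ that the code misses. The second counts everything else that the code records about the observation. An admissible quantizer has bounded consistency loss, because it keeps no digits below the noise level and knows the causes of each module well enough to predict it.

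### 3.2 Two-Point Accessibility

Suppose that two states share a code. If the code is consistent, their successors under a common action should often share a code too. This leads us to study two copies of the system driven by the same inputs.

Let $g_{u,w}$ be the $k$-step map for actions $u\in\mathcal U^k$ and disturbances $w\in(\mathbb T^d)^k$, lifted to $\mathbb R^d$ when we take differences. For a displacement $v\in[-\frac12,\frac12]^d$, put
$$\rho_b=\max_{a\preceq b}|v^a|_\infty .$$
Two copies started at $s$ and $s+v$ differ by $O(\rho_b)$ in module $b$ after $k$ steps. When all $\rho_b>0$, define the rescaled endpoint map
$$\Gamma(u)=\Big(g_{u,w}(s),\ \Big(\frac{g^b_{u,w}(s+v)-g^b_{u,w}(s)}{\rho_b}\Big)_{b\le n}\Big)\in\mathbb R^{2d}.$$

**Definition 2.** The system is *two-point accessible* if there are $k$ and $c>0$ with the following property. For all such $s,v,w$, there is $u\in\mathcal U^k$ at which $\partial_u\Gamma$ has $2d$ singular values of size at least $c$.

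In words, the actions can move the two copies independently, on the scale that their separation allows. The condition permits a single scalar action and arbitrarily weak actuators.

### 3.3 The Inverse Theorem

The following is our main result (see Appendix A for the proof).

**Theorem 1.** *Suppose that Assumption 1 holds and that the system is two-point accessible. Then every finite-rate encoder satisfies*
$$\Delta(E)\le C\,(R+1)\qquad\text{and}\qquad R\le\Delta(E)+C .$$
*The constant does not depend on the encoder, its rate, the observation channel, or $\sigma\in[0,1]$.*

Since the bound is linear, it is informative whenever $R+1$ is a small enough fraction of $B$. Such a code spends almost all of its bits on leading digits of the state. Its only freedom is how to divide them among the modules. It may drop a module, but then it must also drop everything that the module drives. It cannot keep one coordinate of a module and drop another.

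With one module, even that freedom disappears.

**Corollary 1.** *In Theorem 1, let $n=1$. Any two encoders, run with independent randomness, satisfy*
$$I(Z_1;X\mid Z_2)\le (B_1-B_2)_++C\,(R_1+R_2+1).$$

Thus two consistent models of equal capacity carry nearly the same information, whatever their architectures.

The proof draws a second state $\tilde S$ from the posterior given two codes and the inputs between them. Accessibility spreads the pair $(S,\tilde S)$ over a region whose volume is set by its separation. For the pair to keep sharing a code, that volume must be about $2^{-B}$ or smaller. Each posterior therefore lies mostly in a box of roughly that volume. Two boxes of different shapes would together locate the state more precisely than the code can, so the shape must be the same everywhere.

## 4. From Consistency to Control

### 4.1 Removing Aliasing

Theorem 1 allows a bounded amount of ambiguity, which matters for control. If we merge the cells of a quantizer in distant pairs, $R$ grows by at most one bit, yet a single code no longer locates the state. We now show that the one-step loss penalizes such aliasing.

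Let $\|v\|_\ell=\max_a2^{\ell_a}|v^a|_\infty$ be the torus distance in units of cells. For a function $L$ of the state, let $R(Z,L)$ be the consistency loss of the encoder that outputs $(Z,L)$.

**Theorem 2.** *Under the hypotheses of Theorem 1, for all $R_0,\varepsilon>0$ there is $K=K(f,\Lambda,R_0,\varepsilon)$ with the following property. Let $E$ have $R\le R_0$, and let $\ell$ attain $\Delta(E)$. Then there are a quantization $L$ of the state with $H(L\mid Z)\le C(R_0+1)$, and a map $\hat s$, such that*
$$\mathbb P\big(\|S-\hat s(Z)\|_\ell>K\big)\le k\,\big(R-R(Z,L)\big)+\varepsilon .$$

The proof is in Appendix B.1. The map $\hat s$ is used only in the analysis and is never trained.

### 4.2 Planning with a Near-Maximizer

Fix $\lambda_1,\lambda_2>0$. We model limited capacity by a quadratic penalty on the rate:
$$\mathcal J_\gamma(E)=\lambda_1I(Z';Z,U)-\lambda_2R-\tfrac\gamma2B^2 .$$
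Given a cost $c(s,u)$, let $\bar c(z,u)=\mathbb E[c(S,u)\mid Z=z]$ be its regression on the code. The *latent shooting planner* encodes the first observation and draws $M_0$ uniform action sequences of length $T$. It executes the sequence with the least expected total cost $\bar c$ under the minimizing latent model $F$.

**Theorem 3.** *Under the hypotheses of Theorem 1, let $n=1$. For every horizon $T$ and $\varepsilon>0$ there are $M_0$ and $\delta>0$, depending only on $f,\Lambda,\lambda_1,\lambda_2,T,\varepsilon$, with the following property. Suppose that $0<\gamma\le\delta$, that $\sigma\le\delta$, and that $\mathcal J_\gamma(E)$ is within $\delta$ of its supremum over all encoders. Then for every $1$-Lipschitz cost, the planner is within $\varepsilon$ of the best open-loop action sequence, on average over $S_0\sim\mu$ and the planner's randomness.*

The proof is in Appendix B.2. No relation between $\gamma$ and $\sigma$ is required. In particular, the theorem covers $\sigma=0$, where the mutual information gap of every finite-rate encoder is infinite.

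## 5. Examples and Counterexamples

The proofs for this section are in Appendix C.

**Proposition 1 (genericity).** *Fix modules with all $d_a\ge2$, a partial order, and $m\ge1$. Among analytic families of diffeomorphisms that respect the order, the two-point accessible ones are $C^2$-open and $C^\infty$-dense. The same holds within the volume-preserving families.*

For volume-preserving systems with uniform data, the hypotheses of Theorem 1 therefore hold on an open dense set.

**Proposition 2 (pendulum).** *Let the state be two consecutive angles of a frictionless pendulum, treated as one module:*
$$f\big((\theta_-,\theta),u\big)=\big(\theta,\ 2\theta-\theta_-+\alpha_1\sin2\pi\theta+\alpha_2(u-\tfrac12)\big).$$
*For all $\alpha_1,\alpha_2\ne0$, this system preserves volume and is two-point accessible with $k=5$.*

Removing either the actions or the nonlinearity can make the conclusion of Theorem 1 fail completely.

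**Proposition 3.** *Let $n=1$ and $\sigma=0$, and let $\mu$ be uniform.*

*(a) Suppose that $f$ ignores the action, preserves volume and is aperiodic. For every integer $B\ge1$ and $\varepsilon>0$, there is a code of rate $B$ with $R\le\varepsilon$ and $\Delta(E)\ge B$.*

*(b) Suppose that $f(s,u)=As+u$ with $A\in GL_d(\mathbb Z)$ and $m=d$. There are codes of arbitrarily large rate with $R\le C$ and $\Delta(E)\ge B$.*

## 6. Related Work

**Information-Theoretic Sufficiency.** Shu et al. (2020) bound predictive suboptimality by the mutual information gap. Rakelly et al. (2021) show that unconstrained maximizers of the same information are sufficient for control. These results apply when little or no predictive information is lost, whereas Theorem 1 does not involve the gap. The loss $R$ is the residual information of the conditional entropy bottleneck (Fischer, 2020).

**Identifiability.** González Laiz et al. (2025) identify nonlinear dynamics with Gaussian noise by contrastive learning. Mikulasch and Zenke (2026) treat exponential-family transitions with private nuisance when the predictive information is finite and saturated, and give an approximate Gaussian version. X. Zhang et al. (2026) treat controlled linear-Gaussian dynamics with a Gaussian constraint on the code. These works recover the state up to an affine map, which is a stronger form of recovery than ours. They obtain it from prescribed distributions. We prescribe none, allow zero noise, and classify lossy codes.

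**State Abstraction.** Exactly consistent partitions are the reward-free form of bisimulation (Givan et al., 2003). It is known that sets of variables closed under causal ancestors give such abstractions (A. Zhang et al., 2020). Theorem 1 gives a stable converse at every resolution, for the systems considered here.

**Techniques.** Conditionally independent resampling is a standard device in entropic inverse theorems for sumsets (Tao, 2010; Gowers et al., 2025), and the form of Theorem 1 is modeled on those results. Nondegeneracy of the two-point motion is a classical hypothesis for random flows (Baxendale and Stroock, 1988; Blumenthal et al., 2023). Using negative moments of a Jacobian to obtain smoothing comes from the theory of Radon transforms (Christ et al., 1999).

## 7. Conclusion

For two-point accessible analytic systems, consistency determines what a code contains, up to a number of bits proportional to $R+1$. The geometry comes from the controlled dynamics and need not be built into the encoder.

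Our constants depend on the system and are not explicit. We do not address sample complexity, optimization, persistent uncontrolled distractors, contacts, or state spaces other than tori. The planning guarantee uses shooting and a soft capacity penalty. Extending it to iLQR in the learned coordinates would require control of those coordinates, which is the role of the curvature term that we omitted.

# Supplementary Material

## A. Proofs in Section 3

### A.1 Notation and Entropy Estimates

For two states with displacement $v=\tilde s-s\in[-\frac12,\frac12]^d$, define their *agreement* by
$$\nu_b(s,\tilde s)=\lfloor\log(1/\rho_b)\rfloor .$$
The vector $\nu$ is monotone, symmetric in the two states, and finite for almost every pair. Also $|s^b-\tilde s^b|_\infty\le2^{-\nu_b}$. Maxima and positive parts of vectors are taken coordinatewise.

Differential entropies $h$ are relative to Lebesgue measure on tori and unit cubes, so they are nonpositive. We have $h(U)=0$ and $h(S)\ge-\log\Lambda$. We use three standard facts.

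**(E1)** If $q\ge0$ and $\int q(a,y)\,da\le1$ for all $y$, then $h(A\mid Y)\le-\mathbb E\log q(A,Y)$. This is Gibbs' inequality.

**(E2)** An integer vector $N$ with at most $2d$ coordinates has $H(N)\le C+C\,\mathbb E\log(1+|N|)$. This follows from Gibbs' inequality with weights proportional to $(1+|N|)^{-2d-1}$. In particular, $H(N)\le\frac18\mathbb E|N|+C$.

**(E3)** Suppose that $N$ is discrete and that $(Y,N)$ confines $S$ to a set of volume at most $C2^{-G}$, where $G$ is a function of $(Y,N)$. Then
$$I(S;Y)\ge\mathbb EG-H(N)-C .$$
Indeed, $h(S\mid Y,N)\le C-\mathbb EG$ and $I(S;Y)\ge I(S;Y,N)-H(N)$.

Finally, since $Q_\ell$ is a function of $X$,
$$B=H(Q_\ell)-H(Q_\ell\mid Z)+I(Z;X\mid Q_\ell),\qquad |\ell|-\log\Lambda\le H(Q_\ell)\le|\ell| . \tag{2}$$

### A.2 Two Consequences of Accessibility

Put $y^b=v^b/\rho_b$, and $q_{ab}=\rho_a/\rho_b\in[0,1]$ for $a\preceq b$. Block $b$ of the second component of $\Gamma$ equals
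$$\sum_{a\preceq b}q_{ab}\int_0^1\partial_ag^b_{u,w}(s+\tau v)\,y^a\,d\tau,\qquad v^a=\rho_ay^a . \tag{3}$$
Thus $\Gamma=\Gamma_\xi(u)$ is jointly analytic in $u$ and $\xi=(s,y,\rho,q,w)$. Let $\Xi$ be the closure of the set of parameters that occur. It is compact. By continuity, Definition 2 is equivalent to the following: for every $\xi\in\Xi$, the matrix $\partial_u\Gamma_\xi$ has rank $2d$ at some $u$.

**Lemma 1.** *There are $\alpha>0$ and a measurable function $J(s,\tilde s,u,w)\in[0,1]$ such that, whenever $\nu(s,\tilde s)$ is finite, for all $w$ and all $\varphi\ge0$ on $\mathbb T^d\times\mathbb T^d$,*
$$\int\varphi\big(g_{u,w}(s),g_{u,w}(\tilde s)\big)\,J\,du\le C\,2^{|\nu(s,\tilde s)|}\iint\varphi,\qquad\int J^{-\alpha}\,du\le C .$$

*Proof.* Let $D(\xi,u)$ be the sum of the squared $2d\times2d$ minors of $\partial_u\Gamma_\xi$, and let $J=\min(1,\sqrt D)$.

We use the uniform finiteness theorem: the fibers of a compact semianalytic set under a coordinate projection have a bounded number of connected components (Gabrielov, 1968). Choose $2d$ coordinates of $u$ and freeze the others. Nondegenerate preimages of a point under $\Gamma_\xi$ are isolated. Their number is therefore bounded, uniformly in the point, in $\xi$, and in the frozen coordinates.

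Apply the area formula to each minor and integrate over the frozen coordinates. The first integral is then at most
$$C\int_{\mathbb T^d}\int_{|y|_\infty\le C}\varphi\big(s',s'+(\rho_by^b)_b\big)\,dy\,ds'\le C\prod_b\rho_b^{-d_b}\iint\varphi .$$
This proves the first inequality.

For the second, fix $(\xi_0,u_0)\in\Xi\times\mathcal U^k$. The analytic function $D(\xi_0,\cdot)$ is not identically zero. Hence some directional derivative in $u$, of some order $p\ge0$, is bounded away from zero near $(\xi_0,u_0)$. If $p=0$, then $J$ is bounded below there.

If $p\ge1$, we use the sublevel set lemma: when $|\phi^{(p)}|\ge c$ on an interval, the set $\{|\phi|\le\epsilon\}$ has length at most $C_p(\epsilon/c)^{1/p}$ (see Carbery et al., 1999). Fubini's theorem and a finite cover give $p_0$ such that $\operatorname{vol}\{u:D(\xi,u)\le\epsilon\}\le C\epsilon^{1/p_0}$ for all $\xi\in\Xi$ and $\epsilon\le1$. Take $\alpha=1/p_0$. ∎

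**Lemma 2.** *Every integrable $\psi$ satisfies $\mathbb E|\psi(S_0)-\mathbb E\psi(S_0)|\le C\,\mathbb E|\psi(S_0)-\psi(S_k)|$.*

*Proof.* Write $\mathcal E_w=\iint|\psi(s)-\psi(g_{u,w}(s))|\,ds\,du$, and fix $(s_0,w_0)$. The map $u\mapsto g_{u,w_0}(s_0)$ is a submersion at some interior point. So there are a neighborhood $O$ of $s_0$ and an open set $O'$ with the following property. For $s\in O$ and $w$ near $w_0$, the law of $g_{U,w}(s)$ dominates a fixed positive multiple of Lebesgue measure on $O'$.

The triangle inequality through a uniform point of $O'$ gives
$$\iint_{O\times O}|\psi(s)-\psi(\tilde s)|\le C\mathcal E_w .$$
Cover the torus by finitely many such sets $O$. The torus is connected, so chaining through their overlaps gives the same bound over $\mathbb T^d\times\mathbb T^d$, for $w$ near $w_0$. Compactness makes the constant uniform in $w$. Average over $w$ and use the density bounds on $\mu$. ∎

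### A.3 Posterior Samples Are Close

We state the key estimate in a form that will also serve in Appendix B. In this lemma, $U$ and $W$ denote blocks of $k$ inputs.

**Lemma 3.** *Let $S\sim\mu$, let $U$ be uniform on $\mathcal U^k$, and let $W$ have any law. Suppose that $U$, $W$ and $(S,Z)$ are independent, and put $S'=g_{U,W}(S)$. Let $Z'$ be any further random variable, and suppose that*
$$B-\beta\le I(Z;S)\le B,\qquad I(Z';S')\ge B-\beta,$$
$$I(Z,Z';S,U,W)\le2B,\qquad I(Z';S\mid Z,U,W)\le\beta .$$
*Let $V=(Z,Z',U,W)$, and let $\tilde S$ be a conditionally independent copy of $S$ given $V$. Then $I(S;V)\le B+\beta$ and*
$$B-C(\beta+1)\le\mathbb E|\nu(S,\tilde S)|<\infty .$$

*Proof.* The chain rule gives $I(S;V\mid Z)\le\beta$, and hence $I(S;V)\le B+\beta$. In particular, the posterior of $S$ has a density, so $\nu=\nu(S,\tilde S)$ is finite almost surely. Since $\int2^{|\nu(s,\tilde s)|/2}ds\le C$, fact (E1) gives $\frac12\mathbb E|\nu|\le I(S;\tilde S)+C<\infty$.

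Let $Y=(Z,Z',W)$. We bound $h(S,\tilde S,U\mid Y)$ from both sides. We have $I(S,U;Y)\le2B$ and $h(\tilde S\mid S,U,Y)=h(S\mid V)$. Therefore
$$h(S,\tilde S,U\mid Y)=h(S,U\mid Y)+h(S\mid V)\ge-3B-\beta-C. \tag{4}$$

The pairs $(S,V)$ and $(\tilde S,V)$ have the same law, so
$$h(S,\tilde S\mid Y)\le2h(S\mid Z)\le-2B+2\beta . \tag{5}$$

Let $p(\cdot\mid z')$ be the conditional density of $S'$ given $Z'=z'$. By Lemma 1, the function
$$u\mapsto C^{-1}2^{-|\nu|}\,J\ p\big(g_{u,W}(S)\mid Z'\big)\,p\big(g_{u,W}(\tilde S)\mid Z'\big)$$
has integral at most one. Since $h(S'\mid Z')\le-B+\beta$, fact (E1) gives
$$h(U\mid S,\tilde S,Y)\le-2B+2\beta+\mathbb E|\nu|+\mathbb E\log(1/J)+C. \tag{6}$$
Comparing (4) with the sum of (5) and (6), we obtain
$$\mathbb E|\nu|\ge B-5\beta-\mathbb E\log(1/J)-C .$$

It remains to bound the Jacobian term. Fact (E1) with $q=J^{-\alpha}/C$ gives $\alpha\,\mathbb E\log(1/J)\le I(U;S,\tilde S,W)+C$. Because $U$ is independent of $(S,Z,W)$,
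$$I(U;S,\tilde S,W)\le I(U;\tilde S\mid S,Z,W)\le I(\tilde S;V,S\mid Z)=I(S;V\mid Z)\le\beta .$$
This completes the proof. ∎

### A.4 Proof of Theorem 1

**Step 1: the volume of the posterior.** Condition on all inputs along a trajectory. A code $Z_t$ carries at most $B$ bits about the initial state, the inputs and the other codes together, because it depends on them only through $S_t$. By (1), $(Z_{t-1},U_{t-1})$ already accounts for $B-R$ of these bits. Thus
$$\text{each code after the first adds at most $R$ bits about the initial state.} \tag{7}$$
Also $B-R\le I(Z;S)\le B$, by (1) and data processing. So Lemma 3 applies to $(Z,Z')=(Z_0,Z_k)$ with $\beta=kR$. With $S=S_0$ and $V,\tilde S$ as in that lemma,
$$I(S;V)\le B+kR,\qquad\mathbb E|\nu(S,\tilde S)|\ge B-C(R+1). \tag{8}$$

**Step 2: the shape of the posterior is nearly determined by $V$.** Let $S,\tilde S,\bar S$ be conditionally i.i.d. given $V$. Put
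$$\nu^1=\nu(S,\tilde S),\qquad\nu^2=\nu(S,\bar S),\qquad\nu^3=\nu(\tilde S,\bar S).$$
By exchangeability, $\mathbb E|\nu^i-\nu^j|$ has the same finite value $D_0$ for all $i\ne j$.

Let $N=(\nu^1-\nu^3,\nu^2-\nu^3)$. The variables $(\tilde S,\bar S,N)$ confine $S$ to a box of volume at most $C2^{-|\max(\nu^1,\nu^2)|}$. Moreover,
$$\mathbb E|\max(\nu^1,\nu^2)|=\mathbb E|\nu^1|+D_0/2,\qquad H(N)\le D_0/4+C,$$
the latter by (E2). Fact (E3) and data processing give
$$B+kR\ge I(S;\tilde S,\bar S)\ge\mathbb E|\nu^1|+D_0/4-C .$$
By (8), $D_0\le C(R+1)$.

**Step 3: consecutive shapes agree.** Run the stationary process from time $-k$ to time $k$. Let $Z_0^*$ be a second code of $S_0$, drawn from a fresh observation. Define
$$V^-=(Z_{-k},Z_0^*,\text{inputs before time }0),\qquad V^+=(Z_0,Z_k,\text{inputs from time }0).$$
Using independent randomness, draw two posterior samples $\tilde S^-,\bar S^-$ of $S_{-k}$ from $V^-$, and two posterior samples $\tilde S^+,\bar S^+$ of $S_0$ from $V^+$. Put
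$$\nu^-=\nu(S_{-k},\tilde S^-),\qquad\nu^+=\nu(S_0,\tilde S^+),$$
$$N=\big(\nu^--\nu(\tilde S^-,\bar S^-),\ \nu^+-\nu(\tilde S^+,\bar S^+)\big).$$
Step 2 and (E2) give $H(N)\le C(R+1)$.

The image of $\tilde S^-$ under the past inputs is within $C2^{-\nu^-_b}$ of $S_0$ in each module $b$. Hence $V^-$, $V^+$, the four samples and $N$ confine $S_0$ to a box of volume at most $C2^{-|\max(\nu^-,\nu^+)|}$.

On the other hand, the inputs alone carry at most $C$ bits about $S_0$, since its conditional density given them is bounded. Given the inputs, $S_0$ and $S_{-k}$ determine each other. Statement (7) applies to $Z_0^*$ as well, so
$$I(S_0;V^-,V^+)\le B+(2k+1)R+C .$$
The posterior samples add no information. Fact (E3) and (8) now give
$$\eta:=\mathbb E|\nu^--\nu^+|=2\,\mathbb E|\max(\nu^-,\nu^+)|-2\,\mathbb E|\nu^+|\le C(R+1).$$

**Step 4: the shape is constant.** Let $\psi(s)=\mathbb E[\nu^+\mid S_0=s]$. The vectors $\nu^-$ and $\nu^+$ are conditionally independent given $S_0$. Jensen's inequality gives $\mathbb E|\nu^--\psi(S_0)|\le\eta$, and hence $\mathbb E|\nu^+-\psi(S_0)|\le2\eta$.

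By stationarity, $(\nu^+,S_k)$ has the law of $(\nu^-,S_0)$. So $\mathbb E|\nu^+-\psi(S_k)|\le\eta$, and therefore $\mathbb E|\psi(S_0)-\psi(S_k)|\le3\eta$. Apply Lemma 2 to each coordinate of $\psi$. The vector $\ell=\lfloor\mathbb E\nu^+\rfloor$ is monotone and satisfies
$$\mathbb E|\nu(S,\tilde S)-\ell|\le C(R+1),\qquad|\ell|\ge B-C(R+1). \tag{9}$$

**Step 5: comparison with $Q=Q_\ell$.** Given $\tilde S$ and $\nu=\nu(S,\tilde S)$, the variable $Q$ takes at most $C2^{|\nu-\ell|}$ values. By (9) and (E2),
$$H(Q\mid V)=H(Q\mid V,\tilde S)\le H(\nu-\ell)+\mathbb E|\nu-\ell|+C\le C(R+1).$$
Therefore $H(Q\mid Z)\le H(Q\mid V)+I(S;V\mid Z)\le C(R+1)$. Equations (2) and (9) then give $I(Z;X\mid Q)\le C(R+1)$. Thus $\Delta(E,\ell)\le C(R+1)$.

**Step 6: admissibility.** If $\sigma=0$, then $\ell$ is already admissible. Otherwise, let primes again denote a single step. We have
$$B-R\le I(Z';S,U)\le H(Q')-H(Q'\mid S,U)+I(Z';X'\mid Q').$$
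By (2), it follows that $H(Q'\mid S,U)\le R+H(Q\mid Z)$.

The coordinates of the noise are independent, and each has density at most $C/\sigma$ on the circle. Put $\ell_a^\circ=\min(\ell_a,\lfloor\log(1/\sigma)\rfloor)$. Then $H(Q'\mid S,U)\ge|\ell-\ell^\circ|-C$. The vector $\ell^\circ$ is admissible, and
$$\Delta(E,\ell^\circ)\le\Delta(E,\ell)+|\ell-\ell^\circ|\le C(R+1).$$
This proves the first inequality of the theorem.

**The converse.** Let $\ell$ be admissible and $Q=Q_\ell$. The chain rule gives
$$R\le I(Z';X'\mid Q')+H(Q'\mid Z,U)\le\Delta(E,\ell)+H(Q'\mid Q,U).$$
Admissibility implies
$$\|f(s,u)-f(\tilde s,u)\|_\ell\le C\|s-\tilde s\|_\ell,\qquad\|W\|_\ell\le|G|_\infty, \tag{10}$$
where $W=\sigma G$ and $G$ is standard Gaussian. Predict $Q'$ by applying $f(\cdot,U)$ to a corner of the cell $Q$. By (10), the error in the cell index has bounded mean. So (E2) gives $H(Q'\mid Q,U)\le C$. ∎

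### A.5 Proof of Corollary 1

Let $\ell_1,\ell_2$ attain $\Delta$ for the two encoders. The chain rule gives
$$I(Z_1;X\mid Z_2)\le I(Z_1;X\mid Q_{\ell_1})+H(Q_{\ell_1}\mid Q_{\ell_2})+H(Q_{\ell_2}\mid Z_2).$$
For $n=1$, the middle term is at most $(|\ell_1|-|\ell_2|)_+$. By (2) and Theorem 1, $|\ell_i|$ differs from $B_i$ by at most $C(R_i+1)$. Theorem 1 also bounds the other two terms. ∎

## B. Proofs in Section 4

### B.1 Proof of Theorem 2

Write $Q=Q_\ell$ and $\|\cdot\|=\|\cdot\|_\ell$. By Theorem 1, $\Delta(E,\ell)\le\Delta_0:=C(R_0+1)$. Let $M$ be a large integer. Below, $o(1)$ tends to zero as $M\to\infty$, at a rate that depends only on $f,\Lambda,R_0$.

**Step 1: choosing the refinement.** Let $L_\kappa$ be the quantizer with resolutions $(\ell_a-\kappa)_+$. Its cells have diameter at most $2^\kappa$. The function $\kappa\mapsto H(L_\kappa\mid Z)$ is nonincreasing and takes values in $[0,\Delta_0]$. By pigeonhole, there is $\kappa\in\{1,M,\dots,M^{\lceil M\Delta_0\rceil}\}$ such that $L=L_{M\kappa}$ satisfies
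$$H(L_\kappa\mid Z,L)\le1/M. \tag{11}$$

Predict $L'$ by applying $f(\cdot,U)$ to a corner of the cell $L_\kappa$. By (10), the predicted point is within $2^\kappa(C+|G|_\infty)$ of $S'$. In every module that $L$ resolves, its cells have side $2^{M\kappa}$ in this norm. Since $S'$ has bounded density, the error $N$ in the cell index satisfies $\mathbb P(N\ne0)=o(1)$. Also $|N|\le C(1+|G|_\infty)$, so $\mathbb E|N|=o(1)$.

Applying (E2) conditionally on $\{N\ne0\}$ gives $H(N)=o(1)$. With (11), this yields $H(L'\mid Z,L,U)=o(1)$. The chain rule gives
$$R(Z,L)=R-I(Z';L\mid Z,U)+H(L'\mid Z',Z,L,U).$$
Hence
$$I(Z';L\mid Z,U)\le R-R(Z,L)+o(1). \tag{12}$$

**Step 2: a resampled trajectory.** For the rest of the proof, superscripts on $L$ denote time. Draw $(S_0,Z_0,L^0)$ from the data law. For $t=0,\dots,k-1$, draw $\bar S_t$ afresh from the law of $S$ given $(Z,L)=(Z_t,L^t)$. Then set $S_{t+1}=f(\bar S_t,U_t)+W_t$, and encode it to obtain $(Z_{t+1},L^{t+1})$.

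The process $(Z_t,L^t)$ is a controlled Markov chain, and each of its transitions has the data law. Writing $U$ for the block of actions, we get
$$I(Z_{t+1};L^0\mid Z_{0:t},U)\le I(Z_{t+1};Z_t,L^t,U_t)-I(Z_{t+1};Z_t,U_t).$$
The right side equals the left side of (12). Summing over $t$ gives
$$I(L^0;Z_{1:k},U\mid Z_0)\le k\big(R-R(Z,L)\big)+o(1). \tag{13}$$

Two independent samples of a discrete variable of entropy $x$ differ with probability at most $1-2^{-x}\le x$. By (11), $\|\bar S_t-S_t\|\le2^\kappa$ except with probability $1/M$. This distance is always at most $2^{M\kappa}$. Therefore $\mathbb E\log(1+\|\bar S_t-S_t\|)\le2\kappa+1$.

Let $S^*=g_{U,0}(S_0)$ be the noiseless endpoint. By (10), $\mathbb E\log(1+\|S_k-S^*\|)\le C\kappa$. The same holds if $S_0$ is replaced by a corner of its $Q$-cell. Fact (E2) gives
$$H\big(Q(S_k)\mid S^*\big)\le C\kappa,\qquad H\big(Q(S_k)\mid Q(S_0),U\big)\le C\kappa . \tag{14}$$

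**Step 3: the resampled trajectory locates $S_0$.** We have $I(Z;Q)\ge B-\Delta_0$ and $H(Q\mid Z)\le\Delta_0$. So (14) implies
$$I(Z_k;S^*)\ge B-\Delta_0-C\kappa,\qquad I(Z_k;Z_0,U)\ge B-2\Delta_0-C\kappa .$$
Also $I(Z_k;S_0,Z_0,U)\le I(Z_k;S_k)\le B$. These bounds verify the hypotheses of Lemma 3 with $W=0$ and $\beta=2\Delta_0+C\kappa$. Let $V=(Z_0,Z_k,U)$, let $\tilde S$ be the posterior sample, and let $\nu=\nu(S_0,\tilde S)$. Lemma 3 and (2) give
$$\mathbb E|\nu|\ge|\ell|-C(\Delta_0+\kappa).$$

Let $N=(\nu-\ell)_+$. The variables $(\tilde S,Q(S_0),N)$ confine $S_0$ to a set of volume at most $C2^{-|\ell|-|N|}$. By (E2) and (E3),
$$|\ell|+\tfrac78\mathbb E|N|-C\le I(S_0;V)+H\big(Q(S_0)\mid V\big)\le B+\beta+\Delta_0 .$$
Using (2) again, $\mathbb E|N|\le C(\Delta_0+\kappa)$. It follows that
$$\mathbb E|(\ell-\nu)_+|=|\ell|-\mathbb E|\nu|+\mathbb E|N|\le C(\Delta_0+\kappa).$$
Since $\log\|S_0-\tilde S\|\le|(\ell-\nu)_+|$, Markov's inequality gives
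$$\mathbb P\big(\|S_0-\tilde S\|>2^{M\kappa}\big)\le C(\Delta_0+1)/M=o(1).$$

**Step 4: one code suffices.** Let $\mathcal A$ be the event that $\tilde S$ is within $2^{M\kappa}$ of the cell $L^0$. Its probability is $p=1-o(1)$. Let $q$ be its probability when $L^0$ and $\tilde S$ are instead drawn independently from their conditional laws given $Z_0$.

Put $\iota=I(L^0;\tilde S\mid Z_0)\le\Delta_0$, and let $H_2$ be the binary entropy. Data processing for relative entropy gives $p\log(1/q)\le\iota+H_2(p)$. Together with (13),
$$1-q\le\log(1/q)\le\iota+o(1)\le k\big(R-R(Z,L)\big)+o(1).$$

Under the independent coupling, $\tilde S$ is a function of $Z_0$ and an independent random seed. Fix a seed for which $\mathcal A$ has probability at least $q$, and call the resulting function $\hat s$. Then $\|S-\hat s(Z)\|\le2^{M\kappa+1}$ with probability at least $q$.

Choose $M$ so that the $o(1)$ term is at most $\varepsilon$. Since $\kappa\le M^{\lceil M\Delta_0\rceil}$, this determines $K$. ∎

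### B.2 Proof of Theorem 3

Here constants may also depend on $\lambda_1,\lambda_2$, and we take $\delta\le1$.

**Step 1: near-maximizers have bounded loss and large rate.** Put $\phi(x)=\lambda_1x-\gamma x^2/2$. By (1),
$$\mathcal J_\gamma=\phi(B)-(\lambda_1+\lambda_2)R .$$
Let $B_*=\min\{\lambda_1/\gamma,\ d\log(1/\sigma)\}$. The quantizer with $\ell=\lfloor B_*/d\rfloor$ is admissible. Theorem 1 and (2) then give $\sup\mathcal J_\gamma\ge\phi(B_*)-C$.

We have $0\le\phi'(B_*)\le\lambda_1$. If $\phi'(B_*)>0$, then $B_*=d\log(1/\sigma)$, and so $B-R\le I(S';S,U)\le B_*+C$. In either case $\phi'(B_*)(B-B_*)\le\lambda_1R+C$. Expanding $\phi$ about $B_*$ gives
$$\mathcal J_\gamma(E)\le\phi(B_*)+C-\lambda_2R-\tfrac\gamma2(B-B_*)^2 .$$
A $\delta$-maximizer therefore has $R\le C$ and $\phi'(B)\ge-C\sqrt\gamma$.

It also has $\lambda_1B\ge\phi(B_*)-C\ge\lambda_1B_*/2-C$. So $B\to\infty$ as $\delta\to0$. By (2) and Theorem 1, the resolution $\ell$ attaining $\Delta(E)$ tends to infinity as well.

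**Step 2: near-maximizers locate the state.** The refinement in Theorem 2 raises the rate by at most $C$, so it lowers $\phi$ by at most $C\sqrt\gamma$. Near-optimality forces
$$R-R(Z,L)\le C(\delta+\sqrt\gamma).$$
Apply Theorem 2 with an arbitrarily small tolerance, and then let $\delta\to0$. We obtain maps $\hat s$ for which
$$\eta:=\mathbb E\,\operatorname{dist}(S,\hat s(Z))+\sigma$$
tends to zero with $\delta$, uniformly over the encoders in the theorem.

**Step 3: planning.** Run $F$ from $\hat Z_0=Z_0$ under a uniform action sequence, and run the true system from $S_0$ under the same sequence. By stationarity, each triple $(\hat Z_t,U_t,\hat Z_{t+1})$ has the data law. Hence
$$\mathbb E\operatorname{dist}\big(\hat s(\hat Z_{t+1}),f(\hat s(\hat Z_t),U_t)\big)\le C\eta,\qquad\mathbb E\big|\bar c(\hat Z_t,U_t)-c(\hat s(\hat Z_t),U_t)\big|\le\eta .$$
Since $f$ is Lipschitz, $\mathbb E\operatorname{dist}(\hat s(\hat Z_t),S_t)\le C_T\eta$ for $t\le T$. Thus the latent and true expected costs of a uniform action sequence, given $(S_0,Z_0)$ and that sequence, differ by at most $C_T\eta$ in mean absolute value.

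The true expected cost is $C_T$-Lipschitz in the action sequence. So the best of $M_0$ uniform candidates has mean excess cost at most $C_TM_0^{-1/(mT)}$. Selecting by latent cost adds at most twice the sum of the $M_0$ evaluation errors. The mean regret is therefore at most
$$C_TM_0^{-1/(mT)}+2M_0C_T\,\eta .$$
Choose $M_0$ first, and then $\delta$. ∎

## C. Proofs in Section 5

### C.1 Proof of Proposition 1

Openness follows from (3) and compactness, since $\partial_u\Gamma$ involves at most two derivatives of $f$. We prove density.

**Shears.** For each module $b$, take all $e,j\in\{-1,0,1\}^d$ such that $e$ is supported in module $b$, $j$ is supported in the modules $a\preceq b$, and $j\cdot e=0$. Let $\mathcal V$ be the finite set of vector fields $e\cos(2\pi j\cdot s)$ and $e\sin(2\pi j\cdot s)$. For $Y\in\mathcal V$, each map $\mathrm{id}+\tau Y$ is an analytic volume-preserving diffeomorphism that respects the order.

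Fix $(\rho,q)$ from a point of $\Xi$. Through formula (3), each map that respects the order acts on the variables $(s,y)$. This action respects composition when all $\rho_b>0$, and hence always, by continuity. The inverse of an order-respecting diffeomorphism also respects the order, because the zero pattern of its Jacobian is preserved by inversion. So diffeomorphisms act by diffeomorphisms.

**The shears span.** We claim that the fields in $\mathcal V$ span all $2d$ directions of $(s,y)$ at every point of a trajectory started in $\Xi$. The constant fields give the $s$-directions.

Fix a module $b$, and let $v$ be the current displacement. Call $j$ *separating* if $(\exp(2\pi\mathrm i\,j\cdot v)-1)/\rho_b$, extended by continuity to $\rho_b=0$, is nonzero. A separating $j$ supplies the $y$-direction $e$ for every allowed $e$.

Some coordinate vector $e_i$, with $i$ in a module $a\preceq b$, is separating. At time zero this holds with a uniform lower bound, by the definition of $\rho_b$. It persists because the inverse maps are Lipschitz and respect the order, and it passes to the closure $\Xi$.

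The vector $e_i$ supplies every direction $e_{i'}$ of module $b$ with $i'\ne i$. If $i$ itself lies in module $b$, choose $i'\ne i$ in that module. Then $e_{i'}$ or $e_i+e_{i'}$ is separating. These supply $e_i$ and $e_i-e_{i'}$ respectively, which proves the claim.

**Perturbation.** Take $k=2d$. The set $\Xi$ lies in a manifold of some dimension $D_1$. Choose $P>D_1$ interior action sequences whose $Pk$ actions have distinct first coordinates $x_{p,t}$.

Compose $f(\cdot,u)$ with the shears $\mathrm{id}+\pi_Y(u^{(1)})Y$, $Y\in\mathcal V$, where $u^{(1)}$ is the first coordinate of $u$. Here $\pi_Y$ is the Hermite interpolating polynomial with $\pi_Y(x_{p,t})=0$ and $\pi_Y'(x_{p,t})=c_{p,t,Y}$. This perturbation tends to zero with $c$. It preserves analyticity and the order, and it preserves volume if $f$ does.

Along sequence $p$, the trajectory does not depend on $c$. By the claim, the derivative of $\Gamma_\xi$ in the first coordinate of action $t$ is a surjective affine function of $(c_{p,t,Y})_Y$, and it depends on no other coefficient. Collect these $k$ derivatives in a square matrix $A_p(\xi,c)$.

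The map $(\xi,c)\mapsto(A_1,\dots,A_P)$ is therefore a submersion at every point with $\xi\in\Xi$. The pairs for which all $A_p$ are singular lie in a countable union of submanifolds of codimension at least $P>D_1$. Their projection to the space of coefficients has measure zero. Hence there are arbitrarily small $c$ for which the rank condition holds on all of $\Xi$. ∎

### C.2 Proof of Proposition 2

The map is invertible and has Jacobian determinant one. Fix $\xi\in\Xi$, and let $\theta_t$ be the second coordinate of the first copy at time $t$. Since $\alpha_2\ne0$, we may use $\theta_1,\dots,\theta_5$ as analytic coordinates in place of the five actions.

The rescaled displacement at time $t$ has the form $(y_{t-1},y_t)$, where
$$y_{t+1}=2y_t-y_{t-1}+\alpha_1\chi(y_t)\cos(2\pi\theta_t+\pi\rho y_t).$$
Here $\chi(y)=2\sin(\pi\rho y)/\rho$, and $\chi(y)=2\pi y$ when $\rho=0$. Thus $y_{t+1}$ depends only on $\theta_1,\dots,\theta_t$, and
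$$\frac{\partial y_{t+1}}{\partial\theta_t}=-2\pi\alpha_1\,\chi(y_t)\sin(2\pi\theta_t+\pi\rho y_t).$$
If $t\ge1$ and $\chi(y_t)\not\equiv0$, this derivative is not identically zero, and so $\chi(y_{t+1})\not\equiv0$.

Distinct states stay distinct, and nonzero tangent vectors stay nonzero. Hence $\chi(y_1)$ and $\chi(y_2)$ cannot both vanish. It follows that neither $\partial y_3/\partial\theta_2$ nor $\partial y_4/\partial\theta_3$ is identically zero.

Up to a translation, $\Gamma=(\theta_4,\theta_5,y_4,y_5)$. For fixed $\theta_4$, the map $(y_3,y_4)\mapsto(y_4,y_5)$ has determinant one. So the Jacobian determinant of $\Gamma$ in $(\theta_2,\dots,\theta_5)$ is
$$\pm\frac{\partial y_3}{\partial\theta_2}\cdot\frac{\partial y_4}{\partial\theta_3}.$$
By analyticity, it is nonzero somewhere. ∎

### C.3 Proof of Proposition 3

In both cases we construct a uniform $B$-bit function $Z$ of the state that is independent of $Q_j$, for some $j$ with $dj\ge B$. This suffices. If $\ell\le j$, then $I(Z;X\mid Q_\ell)=B$. If $\ell>j$, then $H(Q_\ell\mid Z)\ge dj\ge B$.

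(a) Take $j=B$. Rokhlin's lemma (Halmos, 1956) states that, for every $M$, an aperiodic invertible measure-preserving map has a set $O$ such that $O,fO,\dots,f^{M-1}O$ are disjoint and cover measure at least $1-1/M$.

Partition $O$ according to the sequence of $Q_j$-cells visited in these $M$ levels. Split each part into $2^B$ labeled pieces of equal measure, and carry the labels up the tower. Outside the tower, split what remains of each $Q_j$-cell equally among the labels.

The label $Z$ is uniform and independent of $Q_j$, and $\mathbb P(Z'\ne Z)\le2/M$. By Fano's inequality, $R=H(Z'\mid Z)\le\varepsilon$ for large $M$.

(b) Let $Z$ consist of digits $j+1,\dots,2j$ of every coordinate. It is uniform on $B=dj$ bits and independent of $Q_j$. It records the first $j$ digits of $2^jS$, and
$$2^jS'=A(2^jS)+2^jU\pmod 1 .$$
Given $(Z,U)$, the code $Z'$ therefore takes a number of values bounded in terms of $A$ alone. Hence $R\le C$. ∎
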